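\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\wid}{w}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A law of robustness without logarithmic loss]{A law of robustness without logarithmic loss for two-layer ReLU networks}
\author{Claude}
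\date{Autonomous unpublished manuscript}

\begin{abstract}
Bubeck, Li and Nagaraj conjectured that a two-layer network with $k$ neurons that fits $n$ randomly labeled points on the sphere has Lipschitz constant at least $c\sqrt{n/k}$. The known general results lose a logarithmic factor. We prove the conjectured bound for ReLU networks with arbitrary weights and biases, at every width, whenever $n$ is at most polynomial in the dimension. In particular, interpolation with a bounded Lipschitz constant requires a number of neurons proportional to the number of data points. For polynomial activations we prove the conjecture with no restriction on $n$.
\end{abstract}

\maketitle

\section{Introduction}

A two-layer network can memorize $n$ generic points in $\R^d$ with about $n/d$ neurons. The simplest construction whose Lipschitz constant stays bounded spends one neuron on each point. Bubeck, Li and Nagaraj \cite{BLN} proposed that this gap is the price of robustness. Their \emph{law of robustness} \cite[Conjecture~1]{BLN} asserts that, with high probability, every two-layer network $f$ with $k$ neurons that fits $n$ random labels on the unit sphere satisfies
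\begin{equation}\label{eq:law}
 \lip(f):=\sup_{x\ne x'\in S^{d-1}}\frac{|f(x)-f(x')|}{\|x-x'\|}\ \ge\ c\sqrt{\frac nk}.
\end{equation}
For ReLU networks this is known up to a logarithmic factor \cite{BS,Shmalo}. The logarithm matters for the question that motivated the conjecture: with it, one cannot exclude that $o(n)$ neurons suffice for interpolation with $\lip(f)=O(1)$.

This paper contains two results.
\begin{enumerate}
\item We prove \eqref{eq:law} for ReLU networks whenever $n\le d^A$, with a constant that depends only on $A$. The width, weights and biases are unrestricted, and it suffices that the labels are fitted below the noise level.
\item We prove \eqref{eq:law} for every polynomial activation and all $n,d,k$.
\end{enumerate}

Section~\ref{sec:background} fixes the setting, and Section~\ref{sec:main} states the results. Section~\ref{sec:prelim} collects tools. Section~\ref{sec:cluster} limits the cancellation that can occur between the neurons of a Lipschitz network. Section~\ref{sec:proof} combines this with a Gaussian width estimate and proves the theorems.

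\subsection{Related Work}

The paper \cite{BLN} proves \eqref{eq:law} when $n$ is comparable to $d$, for polynomial activations in particular ranges of $n$, and with $\lip(f)$ replaced by a spectral upper bound. Random feature and neural tangent models are treated in \cite{Dohmatob}. Bubeck and Sellke \cite{BS} prove a law for general smoothly parametrized classes. Applied to two-layer networks with polynomially bounded weights, it gives \eqref{eq:law} with an additional logarithm under the square root. Shmalo \cite{Shmalo} removes the bound on the weights for piecewise linear activations, again with a logarithmic loss. We use his observation that the coefficient of each kink is controlled by the Lipschitz constant.

Several other ingredients have known antecedents. The passage from function values to gradients is the Maurey--Pisier argument \cite{Pisier}. Lemma~\ref{lem:algebraic} combines Warren's theorem \cite{Warren} with Dudley's sampling argument for VC classes \cite{Dudley}. Chaining with a VC-type entropy bound that does not depend on the ambient dimension was used in \cite{GSTV} to bound the gradients of shallow random networks without a logarithm, and we apply this technique to the gradients at the data points. Lemma~\ref{lem:location} uses ridge leverage scores \cite{AM}, unbiased rounding as in \cite{DG}, and a variant of the covering theorem of Diakonikolas and Kane \cite{DK}. The seminorms in Section~\ref{sec:isolate} come from repeating the ``pretty good measurement'' \cite{HW}. Inequality \eqref{eq:christoffel} is a standard bound for exponential sums; see \cite{BE}.

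\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm of vectors, arrays and tensors, $t_+=\max\{t,0\}$, and $\pi_x$ for the orthogonal projection onto $x^\perp$. Constants $C,c$ and those hidden in $\lesssim$ are absolute. Constants $C_A,c_A$ and those hidden in $\lesssim_A$ depend only on $A$. A number is \emph{dyadic} if it is an integer power of two. For $\rho\le1$ we fix a $\rho$-net $\mathcal N_\rho\subset S^{d-1}$ with at most $(3/\rho)^d$ elements. The mean of a function under the uniform measure on a sphere is $\E f$, and $\nabla f$ is its tangential gradient.

\section{Background}\label{sec:background}

For $\sigma:\R\to\R$ and $k\ge1$, let $\F_k(\sigma)$ be the set of functions
\[
 f(x)=\ip vx+v_0+\sum_{j=1}^k a_j\,\sigma(\ip{w_j}x-b_j),\qquad v,w_j\in\R^d,\quad v_0,a_j,b_j\in\R .
\]
The affine term enlarges the class considered in \cite{BLN}. We write $\F_k$ when $\sigma(t)=t_+$ is the ReLU.

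\begin{assumption}\label{assum}
We have $d\ge2$. The points $x_1,\dots,x_n$ are uniform on $S^{d-1}$, the labels $y_1,\dots,y_n$ are uniform on $\{-1,1\}$, and all of them are independent.
\end{assumption}

As in \eqref{eq:law}, Lipschitz constants are measured on the sphere only. Our lower bounds therefore also apply to the Lipschitz constant on the ball or on $\R^d$.

\section{Main results}\label{sec:main}

\subsection{ReLU networks}

\begin{theorem}\label{thm:law}
For every integer $A\ge1$ there is $c_A>0$ with the following property. Let Assumption~\ref{assum} hold with $n\le d^A$, and let $\varepsilon\in(0,1]$. With probability at least $1-e^{-d}-2e^{-\varepsilon n/4}$, simultaneously for all $k\ge1$ and all $f\in\F_k$,
\[
 \frac1n\sum_{i=1}^n(f(x_i)-y_i)^2\le1-\varepsilon\qquad\Longrightarrow\qquad \lip(f)\ge c_A\,\varepsilon\sqrt{\frac nk}.
\]
\end{theorem}

Exact interpolation is the case $\varepsilon=1$. The theorem follows from a uniform deviation bound. For random signs $\lambda_i$, this is a bound on the Rademacher complexity of centered Lipschitz networks.

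\begin{theorem}\label{thm:deviation}
Under Assumption~\ref{assum} with $n\le d^A$, for all $k\ge1$ and all fixed $\lambda_1,\dots,\lambda_n\in[-1,1]$,
\[
 \E\sup_{f\in\F_k,\ \lip(f)\le1}\Big|\frac1n\sum_{i=1}^n\lambda_i\big(f(x_i)-\E f\big)\Big|\le C_A\sqrt{\frac kn}.
\]
\end{theorem}

A continuous piecewise linear activation with $m\ge1$ breakpoints satisfies $\F_k(\sigma)\subset\F_{mk}$, so both theorems extend to such activations.

\subsection{Polynomial activations}

\begin{theorem}\label{thm:poly}
If $\sigma$ is a polynomial of degree $p\ge1$, then Theorems~\ref{thm:law} and~\ref{thm:deviation} hold for $\F_k(\sigma)$ and all $n$, with $C_A$ and $1/c_A$ replaced by $C\sqrt{\ln(2p)}$.
\end{theorem}

All three theorems are proved in Section~\ref{sec:final}.

\begin{remark}[Sharpness and scope]
For $n\le d^A$ and large $d$, one can interpolate with $n$ ReLU neurons and $\lip(f)=O(1)$ \cite[Section~3.3]{BLN}. By Theorem~\ref{thm:law}, the least width for which this is possible is therefore $\Theta_A(n)$. The bounds of \cite{BS,Shmalo} give $n/\ln d$ up to constants. The conjecture in \cite{BLN} is stated for all Lipschitz activations and without an upper bound on $n$. We do not settle it for general Lipschitz activations, or for ReLU networks with superpolynomial $n$.
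\end{remark}

\begin{remark}[Outline of the proof]
The logarithm in \cite{BS,Shmalo} is the cost of describing each parameter to polynomial precision. We can afford only $O(d)$ bits per neuron, and at this precision rounding is harmful if large coefficients cancel. We assign a leverage score $\ell_j$ to each neuron and prove two complementary facts. With $O_A(kd)$ bits in total, every direction $w_j$ can be located to within a power of $\ell_j$ (Lemma~\ref{lem:location}). After nearly identical neurons are grouped, cancellation costs at most a power of $1/\ell_j$ (Proposition~\ref{prop:cluster}). A Taylor expansion of bounded order makes up for the mismatch between the two powers. The Taylor polynomials form an algebraic family, whose Gaussian width is insensitive to cancellation (Lemma~\ref{lem:algebraic}).
\end{remark}

\section{Technical preliminaries}\label{sec:prelim}

From now on the points $x_i$ are uniform on $\Sph:=\sqrt d\,S^{d-1}$. The map $f\mapsto\sqrt d\,f(\cdot/\sqrt d)$ preserves our classes and Lipschitz constants. Let $\F$ be a countable, uniformly dense subset of the $1$-Lipschitz members of $\F_k$ on $\Sph$. For a countable family $\mathcal G$ of Lipschitz functions put
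\[
 \mathcal R(\mathcal G)=\E\sup_{f\in\mathcal G}\Big|\sum_i\lambda_if(x_i)\Big|,\qquad
 \mathcal W(\mathcal G)=\E\sup_{f\in\mathcal G}\Big|\sum_i\ip{\nabla f(x_i)}{\mathbf g_i}\Big|,
\]
where the $\mathbf g_i$ are independent standard Gaussian vectors in $\R^d$. All these gradients exist almost surely. Theorem~\ref{thm:deviation} says that $\mathcal R(\{f-\E f:f\in\F\})\lesssim_A\sqrt{nkd}$.

\subsection{Smoothing on the sphere}

Given $x\in\Sph$, let $z$ be uniform on $\Sph\cap x^\perp$, and put
\[
 x_\alpha=x\cos\alpha+z\sin\alpha,\qquad T_\alpha f(x)=\E_zf(x_\alpha).
\]
The operators $T_\alpha$ commute with rotations. They act as multipliers on spherical harmonics, so they also commute with each other. For a unit tangent vector $v$ at $x$, the rotation in the plane of $x$ and $v$ that moves $x$ at unit speed moves no point faster. Hence $\|\nabla T_\alpha f(x)\|$ is at most the expected local Lipschitz constant of $f$ at $x_\alpha$.

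\begin{lemma}\label{lem:MP}
We have $\mathcal R(\{f-T_\alpha f:f\in\mathcal G\})\lesssim\alpha\,\mathcal W(\mathcal G)$ and $\mathcal R(\{f-\E f:f\in\mathcal G\})\lesssim\mathcal W(\mathcal G)$.
\end{lemma}

\begin{proof}
Write $f(x_\alpha)-f(x)=\int_0^\alpha\ip{\nabla f(x_\theta)}{x_\theta'}\,d\theta$. For uniform $x$, the pair $(x_\theta,x'_\theta)$ has the law of $(x,z)$. By Jensen's inequality, the first quantity is at most $\alpha\,\E\sup_f|\sum_i\lambda_i\ip{\nabla f(x_i)}{z_i}|$. This expression is convex in $\lambda$ and invariant under sign changes, so it is largest for $\lambda_i=1$. The vector $\pi_{x_i}\mathbf g_i$ is distributed as $z_i$ times an independent positive variable with mean at least $c$, and Jensen's inequality gives the first claim. The second follows because $\E f$ is an average of $T_\alpha f(x)$ over a fixed distribution of $\alpha\in[0,\pi]$.
\end{proof}

For a unit vector $v\perp x$, the variable $\zeta=\ip vz$ has density $\nu(t)\propto(1-t^2/d)_+^{(d-4)/2}$. For uniform $x$ and a fixed unit vector $v$, the density of $\ip vx$ is proportional to $(1-t^2/d)_+^{(d-3)/2}$, and $\Prob(|\ip vx|\ge t)\le2e^{-t^2/2}$. For large $d$, both densities are $\lesssim e^{-t^2/2}$ everywhere and $\gtrsim e^{-t^2/2}$ for $|t|\le d^{1/4}$. A Gaussian integral then gives
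\begin{equation}\label{eq:anti}
 \E\exp\Big(-\frac{(m_0+m_1\zeta)^2}{16s^2}\Big)\lesssim\frac{s}{|m_0|+|m_1|}\qquad(s>0).
\end{equation}

\subsection{Gaussian width and polynomial maps}

For a subset $\mathcal K$ of a Euclidean space let $\wid(\mathcal K)=\E\sup_{y\in\mathcal K}|\ip{\mathbf g}y|$, with $\mathbf g$ standard Gaussian. We use Dudley's inequality, Sudakov's inequality and Gaussian concentration in their usual forms \cite{Vershynin}. Warren's theorem \cite{Warren} states that $L\ge m$ polynomials of degree at most $p$ on $\R^m$ take at most $(4epL/m)^m$ sign patterns in $\{-1,1\}^L$.

Say that $\mathcal A$ has \emph{complexity} $(m,p)$ if it is a union of at most $e^m$ images of polynomial maps of degree at most $p$ defined on $\R^m$.

\begin{lemma}\label{lem:algebraic}
If $\mathcal A$ has complexity $(m,p)$ and $\mathcal K\neq\emptyset$, then for all $R>0$,
\[
 \wid\big(\{y\in\mathcal A+\mathcal K:\|y\|\le R\}\big)\lesssim R\sqrt{m\ln(2p)}+\wid(\mathcal K).
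\]
\end{lemma}

\begin{proof}
Let $R=1$. Take $M$ points of norm at most $2$ in one polynomial image, at mutual distances at least $\eta\in(0,1]$. For two of them, the angle between $(y,1)$ and $(y',1)$ is at least $c\eta$. A Gaussian affine hyperplane thus separates them strictly with probability at least $c\eta$. By a union bound, some $L=m+\lceil C\eta^{-1}\ln M\rceil$ hyperplanes avoid all the points and separate all pairs. Warren's theorem gives $M\le(4epL/m)^m$, that is, $\ln M\lesssim m\ln(2p/\eta)$.

By Sudakov's inequality, $\mathcal K$ has a $1$-net $\mathcal K_0\subset\mathcal K$ with $\ln|\mathcal K_0|\lesssim\wid(\mathcal K)^2$. The set in the lemma lies in $\mathcal A'+(\mathcal K-\mathcal K)$, where $\mathcal A'=\{y\in\mathcal A+\mathcal K_0:\|y\|\le2\}$. Translates of polynomial images are polynomial images. So the $\eta$-entropy of $\mathcal A'$ is $\lesssim m\ln(2p/\eta)+\wid(\mathcal K)^2$, and Dudley's inequality finishes the proof.
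\end{proof}

\subsection{A normal form}\label{sec:normal}

Until Section~\ref{sec:final} we assume that $k\le n\le d^A$ and that $d$ is sufficiently large in terms of $A$.

Let $f\in\F$ and $\theta_j=(w_j,b_j)$. Replacing $\theta_j$ by $-\theta_j$ changes a neuron by an affine function. After rescaling, merging neurons and adjusting the affine term, we may assume that $\|w_j\|=1$, $|b_j|<\sqrt d$, and $\theta_j\ne\pm\theta_l$ for $j\ne l$. A generic point of $\Sph\cap\{\ip{w_j}x=b_j\}$ lies on no other such hyperplane, and there $\nabla f$ jumps by $a_j\pi_xw_j$. As in \cite{Shmalo}, it follows that
\[
 |a_j|\sqrt{1-b_j^2/d}\le2 .
\]
Call neuron $j$ \emph{central} if $|b_j|\le\ln d$, and \emph{remote} otherwise. Central neurons have $|a_j|\le3$. We orient remote neurons so that $b_j>0$. Each of them then has gradient of norm at most $2$ and is supported on a cap of measure at most $2e^{-(\ln d)^2/2}$. The network $f^\circ$ obtained by deleting them satisfies
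\begin{equation}\label{eq:energy}
 \E\|\nabla f^\circ\|^2\le4 .
\end{equation}
The indices $j,l$ refer to central neurons unless stated otherwise.

\subsection{Leverage scores}

Put $q=8A$. On $(\R^d)^{\otimes q}$ define
\[
 \Sigma=I+\sum_jw_j^{\otimes q}(w_j^{\otimes q})^T,\qquad R_j=\Sigma^{-1}w_j^{\otimes q},\qquad K_{jl}=\ip{R_j}{w_l^{\otimes q}},\qquad \ell_j=K_{jj}.
\]
The matrix $K$ is positive semidefinite, and $\ell_j=\ip{R_j}{\Sigma R_j}$. Hence
\begin{equation}\label{eq:leverage}
 \|R_j\|^2+\sum_lK_{jl}^2=\ell_j,\qquad K_{jl}^2\le\ell_j\ell_l,\qquad \sum_jR_jR_j^T\preceq I,\qquad \frac1{k+1}\le\ell_j\le1 .
\end{equation}

\begin{lemma}\label{lem:location}
For $\rho_0\in(0,1]$ there is a set of at most $(2/\rho_0)^{C_Akd}$ tuples with the following property. For every tuple $(w_j)$ of at most $k$ unit vectors, the set contains a tuple $(\tilde w_j)$ with $\|w_j-\tilde w_j\|\le\rho_0\,\ell_j^{1/(2q)}$ for all $j$.
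\end{lemma}

\begin{proof}
\emph{Step 1: a subspace with a short description.} The convex hull of $2\mathcal N_{1/2}$ contains the unit ball, so $w_l$ is the mean of a random element of $2\mathcal N_{1/2}$. Let $X_l$ be the tensor product of $q$ independent copies of this element, independently for each $l$. The span $V$ of the $X_l$ belongs to a fixed family of $e^{C_Akd}$ subspaces. Put $\eta_j=\dist(w_j^{\otimes q},V)$. Since $w_j^{\otimes q}=R_j+\sum_lK_{jl}w_l^{\otimes q}$, we have
\[
 \E\eta_j^2\le\E\Big\|w_j^{\otimes q}-\sum_lK_{jl}X_l\Big\|^2\le\|R_j\|^2+4^q\sum_lK_{jl}^2\le4^q\ell_j .
\]
Fix an outcome $V$ with $\sum_j\eta_j^2/\ell_j\le4^qk$.

\emph{Step 2: covering the directions near $V$.} We claim that for $\rho\ge d^{-1/8}$, the unit vectors $w$ with $\dist(w^{\otimes q},V)\le(\rho/4)^q$ are covered by $e^{C_Ad}$ balls of radius $2\rho$. We may assume $\rho\le1$.

Let $F_0$ be the inclusion of $V$ in $(\R^d)^{\otimes q}$. Its Frobenius norm satisfies $\|F_0\|^2\le k$. Given $F_i:V\to(\R^d)^{\otimes(q-i)}$, let $F_i[u]$ be its contraction with $u\in\R^d$ in the first factor. The quadratic form $u\mapsto\|F_i[u]\|^2$ has trace $\|F_i\|^2$. Its eigenvectors with eigenvalue above $\|F_i\|^2/\sqrt d$ span a space $U_i$ of dimension at most $\sqrt d$. If $\dist(w,U_i)\le\rho$, stop. Otherwise choose $u_i$ with $\ip{u_i}w\ge\rho/2$ from a fixed $\frac12$-net of the unit sphere of $U_i^\perp$, and put $F_{i+1}=F_i[u_i]$.

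If all $q$ contractions were carried out, applying $F_q$ to the projection of $w^{\otimes q}$ onto $V$ would give
\[
 (\rho/2)^q\le\prod_i\ip{u_i}w\le\|F_q\|+(\rho/4)^q\le\sqrt k\,d^{-q/4}+(\rho/4)^q\le2(\rho/4)^q .
\]
Here we used $\sqrt k\le d^{q/16}$. This is impossible, so the process stops. Thus $w$ is within $\rho$ of one of at most $q6^{qd}$ subspaces determined by $V$. The unit ball of each has a $\rho$-net of size $(3/\rho)^{\sqrt d}\le e^d$, which proves the claim.

\emph{Step 3: refinement.} Let $\rho_j$ be the least dyadic number that is at least $\max\{\ell_j^{1/(2q)},4\eta_j^{1/q}\}$. By \eqref{eq:leverage}, $d^{-1/8}\le\rho_j\le4$. Step~2 locates $w_j$ to within $2\rho_j$. Let $m_j\ge0$ be the least integer with $2^{1-m_j}\rho_j\le\rho_0\ell_j^{1/(2q)}$. Reducing the radius by the factor $2^{m_j}$ requires at most $(3\cdot2^{m_j})^d$ balls. Moreover,
\[
 \sum_jm_j\lesssim k\ln(2/\rho_0)+\sum_j\ln(1+\eta_j^2/\ell_j)\lesssim_A k\ln(2/\rho_0).
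\]
Counting the choices of $V$, of $(\rho_j)$, of $(m_j)$ and of the balls gives the result.
\end{proof}

\subsection{Clusters}

Let $\gamma'\ge\gamma\ge10$ be absolute constants, to be chosen in Section~\ref{sec:cluster}. Let $H_0\ge H_*$ be a parameter, where $H_*$ is sufficiently large in terms of $A$. Define
\[
 H_j=H_0\,\frac{1+b_j^2}{\ell_j},\qquad D_{jl}=\min\{\|\theta_j-\theta_l\|,\|\theta_j+\theta_l\|\}.
\]
Join $j$ and $l$ by an edge if $D_{jl}\le\max\{H_j^{-\gamma},H_l^{-\gamma}\}$. The connected components are called \emph{clusters}.

\begin{lemma}\label{lem:clusters}
If $j,l$ belong to a cluster $\Gamma$, then
\[
 |\Gamma|\le4/\ell_j\le H_j,\qquad D_{jl}\le H_j^{1-\gamma},\qquad \ell_l\le2\ell_j,\qquad H_l^\gamma\le2H_j^\gamma,\qquad |b_j^2-b_l^2|\le1 .
\]
\end{lemma}

\begin{proof}
Consider the set $\mathcal B$ of all $l$ with $D_{jl}\le1/H_j$. Since $q$ is even, $\|w_j^{\otimes q}-w_l^{\otimes q}\|\le q\ell_j/H_0$ on $\mathcal B$. This bounds both $|K_{jl}-\ell_j|$ and $|\sqrt{\ell_l}-\sqrt{\ell_j}|$. Also $|b_j^2-b_l^2|\le2/H_0$. For large $H_0$, the ratios $\ell_l/\ell_j$ and $H_l^\gamma/H_j^\gamma$ thus lie in $[\frac12,2]$, and $K_{jl}\ge\ell_j/2$. By \eqref{eq:leverage}, $|\mathcal B|\le4/\ell_j$.

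The same comparison applies to the two ends of any edge. So edges meeting $\mathcal B$ have length at most $4H_j^{-\gamma}$. A simple path from $j$, followed until it first leaves $\mathcal B$, has length at most $16H_j^{-\gamma}/\ell_j\le H_j^{1-\gamma}<1/H_j$. It therefore never leaves $\mathcal B$.
\end{proof}

In each cluster choose a root $o$, and write $H_\Gamma,\ell_\Gamma,b_\Gamma$ for $H_o,\ell_o,b_o$. Orient the neurons so that $D_{jl}=\|\theta_j-\theta_l\|$ within each cluster. With $r_\Gamma=H_\Gamma^{-\gamma'}$ define
\[
 \|a\|_\Gamma=\max\Big\{\sum_{j\in\Gamma}a_jg_j:\ |g_j|\le1,\ \ |g_j-g_l|\le(D_{jl}/r_\Gamma)^{3/4}\text{ for all }j,l\in\Gamma\Big\}.
\]
Suppose that vectors $g_j$ in a seminormed space satisfy $|g_j|\le\eta\lesssim1$ and $|g_j-g_l|\le LD_{jl}$. Testing against linear functionals, and using $\min\{2\eta,LD\}\le(2\eta)^{1/4}(LD)^{3/4}$, gives
\begin{equation}\label{eq:interp}
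 \Big|\sum_{j\in\Gamma}a_jg_j\Big|\lesssim\eta^{1/4}(1+Lr_\Gamma)^{3/4}\|a\|_\Gamma .
\end{equation}

\section{Proof of the cluster inequality}\label{sec:cluster}

This section proves the following statement, which does not involve the data.

\begin{proposition}\label{prop:cluster}
There are absolute constants $\gamma,\gamma'$, and constants $B,H_*$ depending only on $A$, such that for all $f\in\F$ and $H_0\ge H_*$,
\[
 \sum_\Gamma H_\Gamma^{-B}U_\Gamma\lesssim\sqrt k,\qquad\text{where } U_\Gamma:=e^{-b_\Gamma^2/4}\|a\|_\Gamma .
\]
\end{proposition}

We build a tensor-valued function $G$ whose mean square is controlled by \eqref{eq:energy}. For each cluster we then find a seminorm in which that cluster contributes substantially to $G$, while the others contribute little.

Call $\Gamma$ \emph{low} if $H_\Gamma\le d^{1/(100\gamma)}$. The argument uses an integer $J$ depending only on $A$. It is fixed at the end, before $H_*$ and the lower bound on $d$. Exponents written as $O(1)$ are absolute and do not depend on $\gamma$ or $\gamma'$.

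\subsection{A tensor-valued transform}

Let $Q_N$ be the orthonormal polynomial of degree $N$ for the density $\nu$, and put $h_N(u)=\E[(\zeta-u)_+Q_N(\zeta)]$.

\begin{lemma}\label{lem:h}
For even $N\in[2,d]$ we have $|h_N(u)|+|h_N'(u)|\lesssim e^{-u^2/4}$ and $\int h_N^2\gtrsim N^{-6}$.
\end{lemma}

\begin{proof}
The function $h_N$ is even, because $Q_N$ is even and orthogonal to affine functions. For $u\ge0$ the first bound is the Cauchy--Schwarz inequality.

The Gegenbauer equation reads $((1-t^2/d)\nu Q_N')'=-\mu_N\nu Q_N$ with $\mu_N=N(N+d-3)/d$. Green's identity on $[0,\sqrt d]$ for $Q_N$ and $t$ gives $(\mu_1-\mu_N)h_N(0)=\nu(0)Q_N(0)$. In the recurrence $tQ_i=\varsigma_{i+1}Q_{i+1}+\varsigma_iQ_{i-1}$ we have
\[
 \varsigma_i^2=\frac{d\,i\,(i+d-4)}{(2i+d-3)(2i+d-5)},
\]
so $\varsigma_i^2/i$ is decreasing. Hence $|Q_N(0)|=\prod_{i<N\text{ odd}}\varsigma_i/\varsigma_{i+1}\ge N^{-1/2}$, and $|h_N(0)|\gtrsim N^{-2}$. Since $|h_N'|\lesssim1$, the second bound follows.
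\end{proof}

For a unit vector $v\in x^\perp$, let $Y(v)$ be the orthogonal projection of $v^{\otimes N}$ onto the traceless symmetric tensors over $x^\perp$. The coefficients of the monic Gegenbauer polynomial give
\begin{equation}\label{eq:harmonic}
 Y(v)=\sum_{i=0}^{N/2}c_i\operatorname{Sym}\big(v^{\otimes(N-2i)}\otimes\pi_x^{\otimes i}\big),\qquad
 c_i=\frac{(-1)^iN!}{2^i\,i!\,(N-2i)!\prod_{m=1}^i(2N+d-3-2m)} .
\end{equation}
In particular $c_0=1$ and $|c_i|\le(N^2/d)^i/i!$, while $\|\pi_x\|\le\sqrt d$. By the addition theorem for spherical harmonics,
\[
 \ip{Y(v)}{Y(v')}=\|Y(v)\|^2\,\E_z\big[Q_N(\ip vz)Q_N(\ip{v'}z)\big],
\]
where $\|Y(v)\|\le1$ does not depend on $v$. See \cite{DX} for these facts.

For $x\in\Sph$ and $s\in(0,1]$ define
\begin{gather*}
 t_j=\ip{w_j}x,\qquad \kappa_j=\sqrt{1-t_j^2/d},\qquad u_j=\frac{b_j\sqrt{1+s^2}-t_j}{\kappa_js},\qquad Y_j=Y(\pi_xw_j/\kappa_j),\\
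 g_j=\kappa_jh_N(u_j)Y_j,\qquad G_\Gamma=\sum_{j\in\Gamma}a_jg_j,\qquad G=\sum_\Gamma G_\Gamma .
\end{gather*}
Let $\alpha=\arctan s$. The harmonic component of degree $N$ of $z\mapsto f^\circ(x_\alpha)-f^\circ(x)$ is
\[
 \sin\alpha\sum_ja_j\kappa_jh_N(u_j)\,Q_N(\ip{\pi_xw_j/\kappa_j}z).
\]
By the addition theorem, the integral formula in the proof of Lemma~\ref{lem:MP}, and \eqref{eq:energy},
\begin{equation}\label{eq:G}
 \E_x\|G(x,s)\|^2\le\frac{\E|f^\circ(x_\alpha)-f^\circ(x)|^2}{\sin^2\alpha}\le\frac{\alpha^2}{\sin^2\alpha}\,\E\ip{\nabla f^\circ(x)}z^2\lesssim1 .
\end{equation}

\subsection{Isolating one cluster}\label{sec:isolate}

Fix a low cluster $\Gamma$ with root $o$, and write $H=H_\Gamma$. Let $M=M_\Gamma$ be the dyadic number in $[8J/\ell_o^2,16J/\ell_o^2)$. We take $N=qM\le H^2$ and write $h=h_N$.

View $(\R^d)^{\otimes N}$ as a product of $M$ blocks $(\R^d)^{\otimes q}$. Let $E_m$ act as $R_oR_o^T$ on block $m$ and as the identity on the others. Define
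\[
 \Pi_\Gamma=\sum_{S\subset\{1,\dots,M\},\ |S|\ge J}\ \prod_{m\in S}E_m\prod_{m\notin S}(I-E_m),\qquad |X|_\Gamma^2=\ip X{\Pi_\Gamma X}.
\]

\begin{lemma}\label{lem:seminorm}
The seminorms $|\cdot|_\Gamma$ have the following properties.
\begin{enumerate}
\item $|X|_\Gamma\le\|X\|$, and $\sum_{\Gamma:M_\Gamma=M}|X|_\Gamma^2\le M\|X\|^2$ for each $M$.
\item $|w_o^{\otimes N}|_\Gamma^2\ge1/2$.
\item If $|t_l|\le d^{1/4}$, then $|Y_l|_\Gamma^{1/4}\lesssim_A\min\{1,|K_{ol}|/\ell_o\}^{J/4}+d^{-J/40}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $E_m$ commute and have eigenvalues in $[0,1]$. On a joint eigenvector, $\Pi_\Gamma$ acts as the probability of at least $J$ successes in independent trials whose success probabilities are these eigenvalues. Hence
\[
 0\preceq\Pi_\Gamma\preceq I,\qquad \Pi_\Gamma\preceq\sum_mE_m,\qquad \Pi_\Gamma\preceq\sum_{|S|=J}\prod_{m\in S}E_m .
\]
The first two relations and \eqref{eq:leverage} give (1). The quantity in (2) is the probability that a binomial variable with parameters $M$ and $\ell_o^2$ is at least $J$. Its mean is at least $8J$, so Chebyshev's inequality gives (2).

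For (3), put $v=\pi_xw_l/\kappa_l$ and $P=|\ip{R_o}{v^{\otimes q}}|\le|K_{ol}|+2qd^{-1/4}$. In any permutation of $v^{\otimes(N-2i)}\otimes\pi_x^{\otimes i}$, all but at most $2i$ blocks equal $v^{\otimes q}$. By the third relation, its seminorm is at most $M^{J/2}P^{(J-2i)_+}d^{i/2}$. Summing in \eqref{eq:harmonic} yields
\[
 |Y_l|_\Gamma\le e\,M^{J/2}\max\{P,Nd^{-1/4}\}^J\le e\Big(4\sqrt J\;\frac{|K_{ol}|+d^{-1/5}}{\ell_o}\Big)^J .
\]
Now use $1/\ell_o\le d^{1/10}$ and $|Y_l|_\Gamma\le1$.
\end{proof}

Put $S_\Gamma^2=\int_0^1\E_x|G(x,s)|_\Gamma^2\,s^{-1/2}ds$, where $G$ is formed with $N=qM_\Gamma$. By \eqref{eq:G} and Lemma~\ref{lem:seminorm}(1),
\begin{equation}\label{eq:bessel}
 \sum_{\Gamma\text{ low}}\frac{S_\Gamma^2}{M_\Gamma^2}\lesssim\sum_{M\ge1\text{ dyadic}}\frac1M\lesssim1 .
\end{equation}

\subsection{The contribution of the cluster itself}

Assume $\|a\|_\Gamma>0$. We first choose a scale. Sort the entries of a maximizer in the definition of $\|a\|_\Gamma$ and sum by parts. This writes $\|a\|_\Gamma$ as a sum of at most $H$ terms, each a multiple of $\sum_{j\in\Gamma_0}a_j$ for some nonempty $\Gamma_0\subset\Gamma$. The multiplier has modulus at most $2(r/r_\Gamma)^{3/4}$, where $r$ is the minimum of $r_\Gamma$ and of the distances $D_{jl}$ with $j\in\Gamma_0$, $l\in\Gamma\setminus\Gamma_0$. So for one such pair $(\Gamma_0,r)$, which we now fix,
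\begin{equation}\label{eq:subset}
 \Big|\sum_{j\in\Gamma_0}a_j\Big|\ge\frac{\mathsf a}{2H},\qquad \mathsf a:=(r_\Gamma/r)^{3/4}\|a\|_\Gamma .
\end{equation}
Let $\mathcal I=[H^{-24}r,r]$ and $\delta=2H^{1-\gamma}$. All distances within $\Gamma$ are at most $\delta$. Since $\Gamma$ is low, $\delta\ge d^{-1/100}$.

Next we choose a region of the sphere. Use the coordinates
\[
 x=(b_o+\tau)w_o+\sqrt{1-(b_o+\tau)^2/d}\;y,\qquad y\in\Sph\cap w_o^\perp .
\]
For uniform $x$, the variable $y$ is uniform and independent of $\tau$. On $|\tau|\le1/H$, the density of $\tau$ is $\gtrsim e^{-b_o^2/2}$. Write $e_j(\tau)=t_j-b_j$, so that $e_o(\tau)=\tau$. Call $y$ \emph{good} if $|\ip{w_l}y|\le d^{1/4}/2$ for every central $l$, and
\[
 |\ip{w_j-w_l}y|\le HD_{jl},\qquad |e_j(0)-e_l(0)|\ge H^{-3}D_{jl}\qquad\text{for all }j,l\in\Gamma .
\]
For $j,l\in\Gamma$ we have $|\ip{w_j-w_l}{w_o}|\le\delta D_{jl}$, because $w_j-w_l\perp w_j+w_l$. Hence $e_j(0)-e_l(0)$ has the law of $m_0+m_1\zeta$ with $|m_0|+|m_1|\gtrsim D_{jl}$. By \eqref{eq:anti}, Gaussian tail bounds and a union bound, $y$ is good with probability at least $1/2$. Define
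\[
 \Omega=\{x:\ y\text{ is good},\ |\tau|\le1/H\},\qquad \tn{X}^2=\int_{\mathcal I}\E_x\big[\mathbf 1_\Omega\,|X(x,s)|_\Gamma^2\big]\frac{ds}s .
\]

On $\Omega$ all $|t_l|$ are at most $d^{1/4}$. In this range, $\kappa_lh(u_l)$ is a $C/s$-Lipschitz function of $(t_l,b_l)$, and $Y_l$ is a $CN$-Lipschitz function of $w_l$. Thus, for $l,l'$ in any cluster $\Gamma'$,
\begin{equation}\label{eq:glip}
 \|g_l-g_{l'}\|\lesssim\frac{H^2\Lambda_{\Gamma'}(x)}{s}D_{ll'},\qquad
 \Lambda_{\Gamma'}(x):=1+\max_{l\ne l'\in\Gamma'}\frac{|\ip{w_l-w_{l'}}x|}{D_{ll'}} .
\end{equation}
An empty maximum is zero. On $\Omega$ we have $\Lambda_\Gamma\lesssim H$.

\begin{lemma}\label{lem:own}
If $\gamma$ is a large enough absolute constant, then $\tn{G_\Gamma}\ge H^{-21}e^{-b_o^2/4}\sqrt r\,\mathsf a$.
\end{lemma}

\begin{proof}
Fix a good $y$.

\emph{Step 1: the kinks on a meridian.} For $j,l\in\Gamma$ and $|\tau|\le1/H$, differentiation gives $|e_j'-e_l'|\lesssim\delta D_{jl}$. Therefore $\frac12H^{-3}D_{jl}\le|e_j-e_l|\lesssim HD_{jl}$ on this interval. Taking $l=o$ shows that $e_j$ has a zero $\tau_j$ with $|\tau_j|\le1/(2H)$, and that $e_j(\tau)=(\tau-\tau_j)(1+O(\delta))$. Evaluating $e_j-e_l$ at $\tau_l$ gives
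\begin{equation}\label{eq:zeros}
 H^{-4}D_{jl}\le|\tau_j-\tau_l|\le H^2D_{jl}.
\end{equation}
Put $\tilde u_j=(\tau_j-\tau)/s$, $\tilde G=\sum_{j\in\Gamma}a_jh(\tilde u_j)$ and $F(\omega)=\sum_{j\in\Gamma}a_je^{i\omega\tau_j}$.

\emph{Step 2: $F$ is large somewhere.} By \eqref{eq:interp} and \eqref{eq:zeros}, $|F(\omega)|\lesssim\mathsf a(1+H^2r|\omega|)$. Let $r'=H^{-4}r$. Convolve the indicator of $\{\tau_j:j\in\Gamma_0\}+[-r'/2,r'/2]$ with a fixed smooth probability density, rescaled to have support in $(-r'/2,r'/2)$. The result equals $1$ at $\tau_j$ for $j\in\Gamma_0$, and $0$ at the other $\tau_j$. Its Fourier transform is $\lesssim Hr'(1+r'|\omega|)^{-4}$ in modulus. By \eqref{eq:subset} and Fourier inversion,
\[
 \mathsf a/H\lesssim H\int r'(1+r'|\omega|)^{-4}|F(\omega)|\,d\omega .
\]
The range $|\omega|>\omega_1:=H^9/r$ contributes $O(\mathsf aH^{-3})$ to the right side. Hence $\max_{|\omega|\le\omega_1}|F(\omega)|\gtrsim\mathsf aH^{-2}$.

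\emph{Step 3: $F$ is large at high frequencies.} For all $\omega\in\R$ and $L>0$,
\begin{equation}\label{eq:christoffel}
 |F(\omega)|^2\le\frac HL\int_{\omega-L}^{\omega+L}|F|^2 .
\end{equation}
Indeed, take an orthonormal basis in $L^2[0,L]$ of the span of the functions $e^{i\omega\tau_j}$. The sum of their squared moduli has integral $|\Gamma|$, so it is at most $H/L$ at some point of $[0,L]$. This bounds evaluation at that point, and the span is invariant under translation.

Take $L=4H\omega_1$ and put $I=\int_{|\omega|\le5H\omega_1}|F|^2$. Then $|F|^2\le I/(4\omega_1)$ on $[-\omega_1,\omega_1]$. So this interval carries at most half of $I$, and by Step~2,
\[
 \int_{\omega_1\le|\omega|\le5H\omega_1}|F|^2\ge I/2\gtrsim\omega_1\mathsf a^2H^{-4}.
\]
By Lemma~\ref{lem:h} we have $|\hat h|\lesssim1$, $\int u^2|\hat h(u)|^2du\lesssim1$ and $\int|\hat h|^2\gtrsim H^{-12}$. Thus $\int_{H^{-13}}^{H^7}|\hat h|^2\gtrsim H^{-12}$. For $\omega_1\le|\omega|\le5H\omega_1$ the interval $|\omega|\mathcal I$ contains $[H^{-13},H^7]$, so $\int_{\mathcal I}s|\hat h(s\omega)|^2ds\gtrsim\omega^{-2}H^{-25}$. Plancherel's theorem now gives
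\begin{equation}\label{eq:model}
 \int_{\mathcal I}\int_\R\tilde G^2\,d\tau\,\frac{ds}s=\frac1{2\pi}\int|F(\omega)|^2\int_{\mathcal I}s|\hat h(s\omega)|^2ds\,d\omega\gtrsim H^{-40}r\,\mathsf a^2 .
\end{equation}
By \eqref{eq:interp}, $|\tilde G|\le H^{O(1)}\mathsf a\max_je^{-\tilde u_j^2/16}$. For $|\tau|>1/H$ all $|\tilde u_j|$ exceed $H$. Hence \eqref{eq:model} remains true with $\tau$ restricted to $|\tau|\le1/H$.

\emph{Step 4: comparison with $G_\Gamma$.} On $\Omega$ and for $j\in\Gamma$ we have $|t_j|\le2\ln d$ and $|b_j|s\le\delta$. Step~1 gives $|u_j-\tilde u_j|\lesssim\delta(1+|\tilde u_j|)$, and \eqref{eq:harmonic} gives $\|Y_j-w_o^{\otimes N}\|\lesssim H^2\delta$. Therefore
\[
 \|g_j-h(\tilde u_j)w_o^{\otimes N}\|\lesssim H^2\delta\,e^{-\tilde u_j^2/5}.
\]
By \eqref{eq:glip} and \eqref{eq:zeros}, these differences are $H^{O(1)}/r$-Lipschitz in $j$ with respect to $D$. So \eqref{eq:interp} yields
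\[
 \|G_\Gamma-\tilde G\,w_o^{\otimes N}\|\le H^{O(1)}\delta^{1/4}\mathsf a\max_je^{-\tilde u_j^2/20}.
\]
The square of this bound has integral at most $H^{O(1)}\delta^{1/2}r\mathsf a^2$ with respect to $d\tau\,ds/s$. Fix $\gamma$ so large that this is at most $H^{-41}r\mathsf a^2$. The triangle inequality, Lemma~\ref{lem:seminorm}(2) and \eqref{eq:model} give
\[
 \int_{\mathcal I}\int_{|\tau|\le1/H}|G_\Gamma|_\Gamma^2\,d\tau\,\frac{ds}s\gtrsim H^{-40}r\,\mathsf a^2 .
\]
It remains to insert the density of $\tau$ and integrate over good $y$.
\end{proof}

\subsection{The contribution of the other clusters}

For a cluster $\Gamma'\ne\Gamma$, not necessarily low, put
\[
 \iota_{\Gamma\Gamma'}=e^{-(b_{\Gamma'}^2-b_\Gamma^2)_+/8}\,\sup_{x\in\Omega}\max_{l\in\Gamma'}|Y_l|_\Gamma^{1/4}.
\]

\begin{lemma}\label{lem:cross}
We have
\[
 \int_{\mathcal I}\E_x\big[\mathbf 1_\Omega|G_\Gamma|_\Gamma|G_{\Gamma'}|_\Gamma\big]\frac{ds}s\le(HH_{\Gamma'})^{O(1)}H^\gamma\,r^{23/20}\,e^{-b_\Gamma^2/4}\mathsf a\;\iota_{\Gamma\Gamma'}U_{\Gamma'} .
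\]
\end{lemma}

\begin{proof}
On $\Omega\times\mathcal I$, the bounds \eqref{eq:interp} and \eqref{eq:glip} give
\begin{equation}\label{eq:pointwise}
\begin{aligned}
 |G_\Gamma|_\Gamma&\le H^{O(1)}\mathsf a\sum_{j\in\Gamma}e^{-u_j^2/16},\\
 |G_{\Gamma'}|_\Gamma&\le H^{O(1)}r^{-3/4}\|a\|_{\Gamma'}\,\Lambda_{\Gamma'}(x)\max_{l\in\Gamma'}|Y_l|_\Gamma^{1/4}\sum_{l\in\Gamma'}e^{-u_l^2/16}.
\end{aligned}
\end{equation}
Fix $j\in\Gamma$, $l\in\Gamma'$ and $s\in\mathcal I$. Put $X=e^{-(u_j^2+u_l^2)/16}$, $b_*=\max\{|b_j|,|b_l|\}$ and $D=H^{-\gamma}/2\le D_{jl}$. We claim that
\begin{equation}\label{eq:slabs}
 \E_xX\lesssim(1+b_*)\frac{s^2}D\exp\Big(-\frac{b_*^2}{2(1+16s^2)}\Big).
\end{equation}
The claim is symmetric in $j,l$ and invariant under $\theta_j\mapsto-\theta_j$. So assume $|b_l|=b_*$ and $\varrho:=\ip{w_j}{w_l}\ge0$. Write $\tilde b=b\sqrt{1+s^2}$, so that $|u_j|\ge|\tilde b_j-t_j|/s$ and likewise for $l$. Given $t_l=t$, the variable $\tilde b_j-t_j$ has the law of $m_0+m_1\zeta$, where
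\[
 m_0=\tilde b_j-\varrho t,\qquad m_1^2=(1-\varrho^2)(1-t^2/d).
\]
Suppose $|t-\tilde b_l|\le D/8$. If $\|w_j-w_l\|\ge D/(8(1+b_*))$, then $|m_1|\gtrsim D/(1+b_*)$. Otherwise $|b_j-b_l|\ge7D/8$, and then $|m_0|\ge D/2$. In both cases \eqref{eq:anti} bounds the conditional mean of $e^{-u_j^2/16}$ by $C(1+b_*)s/D$. For all other $t$ we have $e^{-(t-\tilde b_l)^2/(32s^2)}\lesssim s/D$. Hence
\[
 \E_xX\lesssim(1+b_*)\frac sD\int e^{-(t-\tilde b_l)^2/(32s^2)}e^{-t^2/2}\,dt,
\]
which gives \eqref{eq:slabs}.

Apply H\"older's inequality with $\eta=1/(20(1+b_*^2))$. For $\|v\|\le1$,
\[
 \E_x\big[X(1+|\ip vx|)\big]\lesssim\eta^{-1/2}(\E_xX)^{1-\eta}\lesssim(1+b_*^2)H^\gamma s^{19/10}e^{-b_*^2/2+8s^2b_*^2}.
\]
Since $s\le r_\Gamma$, the last exponent is at most $1-(b_j^2+b_l^2)/4-(b_l^2-b_j^2)_+/8$. Multiply the two bounds in \eqref{eq:pointwise}, replace the maximum in $\Lambda_{\Gamma'}$ by a sum, use Lemma~\ref{lem:clusters}, and integrate over $s\le r$.
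\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cluster}]
Let $\Gamma$ be low with $\|a\|_\Gamma>0$. The seminorm $\tn\cdot$ comes from a positive semidefinite bilinear form. Pairing $G_\Gamma=G-\sum_{\Gamma'\ne\Gamma}G_{\Gamma'}$ with $G_\Gamma$ shows that $\tn{G_\Gamma}^2$ is at most $\tn G\,\tn{G_\Gamma}$ plus the sum of the integrals in Lemma~\ref{lem:cross}. Divide by $\tn{G_\Gamma}$ and apply Lemma~\ref{lem:own} on both sides. Since
\[
 \tn G\le H^6r^{-1/4}S_\Gamma,\qquad e^{-b_\Gamma^2/4}\sqrt r\,\mathsf a=r_\Gamma^{3/4}r^{-1/4}U_\Gamma,\qquad r\le r_\Gamma,
\]
we obtain, with an absolute integer $C_0$ that does not depend on $\gamma'$,
\begin{equation}\label{eq:recursion}
 U_\Gamma\le H_\Gamma^{C_0+\gamma'}S_\Gamma+H_\Gamma^{C_0+\gamma-3\gamma'/20}\sum_{\Gamma'\ne\Gamma}H_{\Gamma'}^{C_0}\,\iota_{\Gamma\Gamma'}\,U_{\Gamma'} .
\end{equation}
Fix $\gamma'=7(2C_0+\gamma+3)$. The factor in front of the sum is then at most $H_\Gamma^{-C_0-3}$. Let $B\ge C_0+\gamma'+2$ be an integer, large in terms of $A$. Put $B'=B+C_0$ and $J=8(B'+1)$. By \eqref{eq:leverage} and elementary calculus,
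\[
 \min\Big\{1,\frac{|K_{ol}|}{\ell_o}\Big\}^{J/4}\le\frac{K_{ol}^2}{\ell_o^2}\Big(\frac{\ell_l}{\ell_o}\Big)^{B'},\qquad
 e^{-(b_{\Gamma'}^2-b_\Gamma^2)_+/8}\lesssim_A\Big(\frac{1+b_\Gamma^2}{1+b_{\Gamma'}^2}\Big)^{B'} .
\]
So Lemma~\ref{lem:seminorm}(3) gives
\[
 \iota_{\Gamma\Gamma'}\lesssim_AH_\Gamma^2\Big(\frac{H_\Gamma}{H_{\Gamma'}}\Big)^{B'}\sum_{l\in\Gamma'}K_{ol}^2+d^{-B/5}.
\]

Let $\Xi=\sum_\Gamma H_\Gamma^{-B}U_\Gamma$. Multiply \eqref{eq:recursion} by $H_\Gamma^{-B}$ and sum over the low clusters with $U_\Gamma>0$. There are four contributions to $\Xi$.
\begin{itemize}
\item The terms with $S_\Gamma$ add up to at most $\sum_\Gamma S_\Gamma/M_\Gamma\lesssim\sqrt k$, by \eqref{eq:bessel}.
\item We have $\sum_o\sum_{l\in\Gamma'}K_{ol}^2\le\sum_{l\in\Gamma'}\ell_l\le4$. So the terms with $K_{ol}^2$ add up to at most $C_AH_0^{-1}\Xi$, which is at most $\Xi/2$ for large $H_*$.
\item We have $\sum_{\Gamma'}U_{\Gamma'}\le3k$. If a low cluster exists, then all $H_{\Gamma'}$ are at most $d^{A+2}$. So the terms with $d^{-B/5}$ add up to at most $1$ for large $B$.
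\item The clusters that are not low contribute at most $3kd^{-B/(100\gamma)}\le1$ for large $B$.
\end{itemize}
Thus $\Xi\le C\sqrt k+\Xi/2+2$.
\end{proof}

\section{Proof of the law of robustness}\label{sec:proof}

The remaining task is the following estimate for smoothed networks.

\begin{proposition}\label{prop:width}
For $\alpha\in[1/(2n),1]$ we have $\mathcal W(T_\alpha\F)\lesssim_A\sqrt{nkd\ln(2/\alpha)}$.
\end{proposition}

For $f\in\F$, the array $(\nabla T_\alpha f(x_i))_{i\le n}$ has norm at most $\sqrt n$. Its rows have the form $\pi_{x_i}(v+\sum_je_{ij}w_j)$ with scalars $e_{ij}$, the sum being over all neurons. If $n\le d$, such arrays form a set of complexity $(3kd,2)$, and Lemma~\ref{lem:algebraic} proves the proposition. So assume $n>d$.

\subsection{Properties of the sample}

Put $L_i=\ln(en/\max\{i,d\})$. For $v\in\R^d$ let $v_{(i)}$ be the $i$-th largest of the numbers $\ip v{x_1}^2,\dots,\ip v{x_n}^2$.

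\begin{lemma}\label{lem:sample}
There is an absolute constant $C_1$ such that the following hold with probability at least $1-2e^{-d}$.
\begin{enumerate}
\item If $\|v\|\le1$, then $\sum_{i\le d}v_{(i)}\le C_1dL_d$, and $v_{(i)}\le C_1L_i$ for all $i\ge d/L_d$.
\item If $\rho\le2^{-7}$ is dyadic, $v\in\mathcal N_\rho$ and $i\ge d$, then $v_{(i)}\le2L_i+4\ln(1/\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix formed by $i$ given sample points has operator norm at most $\sqrt i+C(\sqrt d+t)$ with probability at least $1-2e^{-t^2}$ \cite[Theorem~4.6.1]{Vershynin}. Take $t^2=2d+2i\ln(en/i)$ and a union bound over all subsets. This gives $\sum_{m\le i}v_{(m)}\lesssim d+i\ln(en/i)$ for all $i$, and hence (1).

For fixed $v$ and $i$, the probability that $v_{(i)}>2\ln(n/(\rho^2i))$ is at most $\binom ni(2\rho^2i/n)^i\le(2e\rho^2)^i$. Summing over $i\ge d$, over $v\in\mathcal N_\rho$ and over $\rho$ gives at most $e^{-d}$.
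\end{proof}

The exceptional event contributes at most $2e^{-d}n\sqrt d\le1$ to $\mathcal W(T_\alpha\F)$. We fix a sample that satisfies (1) and (2), and put $t_*=\sqrt{C_1L_d}$. For $\|v\|\le1$, fewer than $d/L_d$ indices satisfy $|\ip v{x_i}|>t_*$. The number of index sets of this size is at most
\begin{equation}\label{eq:fewsets}
 (enL_d/d)^{d/L_d}\le e^{2d}.
\end{equation}

\subsection{Taylor remainders}

Put $p=2(2+B+2qB)$ and $\beta=(\sin^2\alpha)/10$. Let $w$ be a unit vector and $t=\ip wx$, with $|t|\le\sqrt d/2$. The gradient at $x$ of the smoothed neuron $T_\alpha(\ip w\cdot-b)_+$ is $\psi(t,b)\pi_xw$, where
\[
 \psi(t,b)=\cos\alpha\;\Prob(\zeta>u)+\kappa'(t)\sin\alpha\;\E[\zeta\mathbf 1_{\zeta>u}],\qquad
 \kappa(t)=\sqrt{1-\frac{t^2}d},\qquad u=\frac{b-t\cos\alpha}{\kappa(t)\sin\alpha}.
\]
The function $\E[\zeta\mathbf 1_{\zeta>u}]$ and the derivatives of $\nu$ up to order $p$ are bounded by a polynomial in $|u|$ times $e^{-u^2/2}$. By the chain rule, every partial derivative $\partial\psi$ of order between $1$ and $p+1$ satisfies
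\begin{equation}\label{eq:profile}
 |\partial\psi(t,b)|\lesssim_A\alpha^{-p-1}e^{-u^2/3}\le\alpha^{-p-1}\exp\Big(\frac{1-\beta}4t^2-\frac{1+\beta}4b^2\Big).
\end{equation}
The second inequality follows from $|b|\le|u|\sin\alpha+|t|\cos\alpha$ by Cauchy--Schwarz, because $3\sin^2\alpha+4\cos^2\alpha/(1-\beta)\le4/(1+\beta)$. Define
\[
 \operatorname{Tay}(t,\Delta,b)=\sum_{m<p}\partial_t^m\psi(t,b)\frac{\Delta^m}{m!},\qquad
 \operatorname{Rem}(t,\Delta,b)=\psi(t+\Delta,b)-\operatorname{Tay}(t,\Delta,b).
\]

Let $\rho_*=(c\alpha)^{10}$ with a small absolute constant $c$. A \emph{box} is specified by a dyadic $\rho\le\rho_*$, a point $\hat w\in\mathcal N_\rho$ and a number $\hat b\in\rho\mathbb Z$. It consists of all $\theta=(w,b)$ with $\|w-\hat w\|\le4\rho$ and $|b-\hat b|\le2\rho$. Put $\hat t_i=\ip{\hat w}{x_i}$, and let $I(\hat w)$ be the set of the $d$ indices with the largest $|\hat t_i|$. Let $\xi_i$ be $\ip{w-\hat w}{x_i}/(4\rho)$, clipped to $[-t_*,t_*]$. For $\theta$ in the box define the array $V(\theta)$ with rows
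\[
 V(\theta)_i=\mathbf 1_{i\notin I(\hat w)}\operatorname{Rem}(\hat t_i,4\rho\xi_i,b)\,\pi_{x_i}w .
\]
The first argument of $\psi$ is here at most $2t_*\le\sqrt d/2$ in modulus.

\begin{lemma}\label{lem:remainder}
Let $Z(\theta)=\sum_i\ip{V(\theta)_i}{\mathbf g_i}$. There is a random variable $Z_*$ with $\E Z_*\lesssim_A1$ such that, for every box and every bias $b_0$ occurring in it,
\[
 \sup_\theta|Z(\theta)|+\sup_{\theta\ne\theta'}\frac{|Z(\theta)-Z(\theta')|}{\|\theta-\theta'\|^{3/4}}\le Z_*\sqrt{nd}\;\rho^{p/2-2}e^{-(1+\beta/2)b_0^2/4}.
\]
\end{lemma}

\begin{proof}
Fix a box. Use Taylor's theorem, \eqref{eq:profile} and $(t+\Delta)^2\le(1+\beta/2)t^2+3\Delta^2/\beta$. The squared norms of $V(\theta)$, and of its derivative in a unit direction $(v,v')$, are then at most $C_A\alpha^{-2p-2}\rho^{2p-2}e^{-(1+\beta)b^2/2}$ times
\begin{equation}\label{eq:sum}
 \sum_{i\notin I(\hat w)}e^{(1-\beta/2)\hat t_i^2/2}\cdot(1+\xi_i^2)^pe^{24\rho^2\xi_i^2/\beta}\cdot(1+\ip v{x_i}^2).
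\end{equation}
This sum can only increase if each of the three factors is arranged in decreasing order. By Lemma~\ref{lem:sample}(2), the $i$-th largest first factor is at most $\rho^{-2}e^{(1-\beta/2)L_i}$. By Lemma~\ref{lem:sample}(1), the clipping and $\rho\le\rho_*$, the $i$-th largest second factor is at most $C_AL_i^pe^{\beta L_i/4}$. Both bounds are constant for $i\le d$. The $d$ largest third factors have average $\lesssim L_d$, and for $i>d$ the $i$-th largest is $\lesssim L_i$. Hence \eqref{eq:sum} is at most
\[
 C_A\rho^{-2}\sum_{i\le n}L_i^{p+1}e^{(1-\beta/4)L_i}\lesssim_A\rho^{-2}\beta^{-p-2}n .
\]
We have $\alpha^{-2p-3}\rho^{p-2}\le\rho^{p/2}$. Within a box, $(1+\beta)b^2\ge(1+3\beta/4)b_0^2-C$. So the norm and the Lipschitz constant of $V$ on the box are bounded by a number $L$ with
\[
 L\lesssim_A\sqrt n\,\rho^{p/2}e^{-(1+3\beta/4)b_0^2/4}\qquad\text{for every bias $b_0$ in the box.}
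\]

The box has dimension $d+1$ and diameter at most $1$. Dudley's inequality bounds the expected largest increment of $Z$ over distances at most $2^{-m}$ by $CL2^{-m}\sqrt{d(m+1)}$. Multiplying by $2^{3m/4}$ and summing over $m\ge0$ shows that the left side in the lemma has mean $\lesssim L\sqrt d$. By Gaussian concentration, it exceeds $CL(\sqrt d+t)$ with probability at most $e^{-t^2}$.

Take $t=\lambda\sqrt d\,(1+|\hat b|)/\rho$ with $\lambda\ge1$. The sum of these probabilities over all boxes is $\lesssim e^{-\lambda^2}$. Since $(1+|\hat b|)e^{-\beta b_0^2/16}\lesssim\beta^{-1/2}\le1/\rho$, the lemma follows.
\end{proof}

\subsection{Decomposing the gradient}

\begin{proof}[Proof of Proposition~\ref{prop:width}]
Take $H_0=H_*\rho_*^{-2q}$ and $\rho_0=\frac12H_0^{-1/(2q)}$. Given $f\in\F$, form and orient its clusters, and let $(\tilde w_j)$ be given by Lemma~\ref{lem:location}.

For a cluster $\Gamma$ with root $o$, let $\rho_\Gamma$ be the largest dyadic number not exceeding $(\ell_o/H_0)^{1/(2q)}$. Then $\rho_\Gamma\le\rho_*$ and $\|w_o-\tilde w_o\|\le\rho_\Gamma$. By Lemma~\ref{lem:clusters}, $D_{jo}\le\rho_\Gamma$ for $j\in\Gamma$. Let $\hat w_\Gamma\in\mathcal N_{\rho_\Gamma}$ be nearest to $\tilde w_o$, and let $\hat b_\Gamma\in\rho_\Gamma\mathbb Z$ be nearest to $b_o$. All $\theta_j$ with $j\in\Gamma$ lie in the box $(\rho_\Gamma,\hat w_\Gamma,\hat b_\Gamma)$, whose remainder array we denote by $V_\Gamma$. For $j\in\Gamma$ put
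\[
 \hat w_j=\hat w_\Gamma,\qquad \mathcal E_j=I(\hat w_j)\cup\{i:|\ip{w_j-\hat w_j}{x_i}|>4\rho_\Gamma t_*\}.
\]
For remote $j$ put $\mathcal E_j=\{i:\ip{w_j}{x_i}>t_*\}$. Finally, let $\bar b_j$ be $b_j$ rounded to a multiple of $n^{-4p}$.

We claim that
\begin{equation}\label{eq:decomp}
 (\nabla T_\alpha f(x_i))_{i\le n}=P+\sum_\Gamma\sum_{j\in\Gamma}a_jV_\Gamma(\theta_j)+P',\qquad\|P'\|\le1,
\end{equation}
where, for some $v\in\R^d$ and scalars $e_{ij}$, the array $P$ has rows
\[
 P_i=\pi_{x_i}\Big(v+\sum_{\substack{j\text{ central}\\ i\notin I(\hat w_j)}}a_j\operatorname{Tay}\big(\ip{\hat w_j}{x_i},\ip{w_j-\hat w_j}{x_i},\bar b_j\big)w_j+\sum_{\substack{\text{all }j\\ i\in\mathcal E_j}}e_{ij}w_j\Big).
\]
If $i\in\mathcal E_j$, we choose $e_{ij}$ so that neuron $j$ is represented exactly in row $i$. If $j$ is central and $i\notin\mathcal E_j$, no clipping occurs, and the only error comes from rounding $b_j$. By \eqref{eq:profile} it is $\lesssim_A\alpha^{-p-1}d^{p/2}n^{-4p}$, hence at most $n^{-2}$. If $j$ is remote and $i\notin\mathcal E_j$, the gradient of the smoothed neuron has norm at most $2\Prob(\zeta\ge\ln d-t_*)\le n^{-2}$, by Section~\ref{sec:normal} and the gradient bound for $T_\alpha$. This proves \eqref{eq:decomp}.

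Consider first the arrays $P$. Fix the set of central neurons and the data $(\hat w_j,\bar b_j,\mathcal E_j)_j$. Then $P$ is a polynomial of degree at most $p+1$ in the $O(kd)$ variables $v,a_j,w_j,e_{ij}$. The data are determined by the tuple $(\tilde w_j)$, the root of each neuron, the numbers $\rho_\Gamma$ and $\bar b_j$, and one set of fewer than $d/L_d$ indices per neuron. By Lemma~\ref{lem:location} and \eqref{eq:fewsets}, the number of possibilities is at most
\[
 (2/\rho_0)^{C_Akd}\cdot n^{C_Ak}\cdot e^{2kd}\le\exp\big(C_Akd\ln(2/\alpha)\big).
\]
So all arrays $P$ lie in one set $\mathcal A$ of complexity $(\lceil C_Akd\ln(2/\alpha)\rceil,p+1)$.

Let $\mathcal K$ be the set of sums of the last two terms in \eqref{eq:decomp}, as $f$ ranges over $\F$. Since $e^{-\beta b^2/8}\lesssim_A\beta^{-B}(1+b^2)^{-B}$ and $\rho_\Gamma\le\beta$, the choice of $p$ gives
\[
 \rho_\Gamma^{p/2-2}e^{-\beta b_\Gamma^2/8}\lesssim_A\rho_\Gamma^{2qB}(1+b_\Gamma^2)^{-B}\le H_\Gamma^{-B}.
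\]
Now use Lemma~\ref{lem:remainder}, the definition of $\|a\|_\Gamma$ with $r_\Gamma\le1$, and Proposition~\ref{prop:cluster}. For all $f\in\F$,
\[
 \Big|\sum_\Gamma\sum_{j\in\Gamma}a_j\ip{V_\Gamma(\theta_j)}{\mathbf g}\Big|\lesssim_AZ_*\sqrt{nd}\,\sum_\Gamma H_\Gamma^{-B}U_\Gamma\lesssim Z_*\sqrt{nkd}.
\]
The term $P'$ adds at most $\sqrt{nd}$ to the width. Hence $\wid(\mathcal K)\lesssim_A\sqrt{nkd}$, and Lemma~\ref{lem:algebraic} with $R=\sqrt n$ completes the proof.
\end{proof}

\subsection{Proofs of the main theorems}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:deviation}]
The left side in the theorem is always at most $2$. So we may assume that $k\le n$, and, since $n\le d^A$, that $d$ is large. Write $\mathsf T_m=T_{2^{-m}}$ and $m_*=\lceil\log_2n\rceil$. Because these operators commute,
\[
 f-\E f=(\mathsf T_0f-\E\mathsf T_0f)+\sum_{m=0}^{m_*-1}\big[(I-\mathsf T_m)\mathsf T_{m+1}f-(I-\mathsf T_{m+1})\mathsf T_mf\big]+(f-\mathsf T_{m_*}f).
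\]
The last term is uniformly bounded by $\sqrt d/n$. Lemma~\ref{lem:MP} and Proposition~\ref{prop:width} give
\[
 \mathcal R(\{f-\E f:f\in\F\})\lesssim\sqrt d+\sum_{m=0}^{m_*}2^{-m}\mathcal W(\mathsf T_m\F)\lesssim_A\sqrt{nkd}\,\sum_{m\ge0}2^{-m}\sqrt{m+1}\lesssim\sqrt{nkd}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
We return to the unit sphere. Condition on the labels, let $\bar y$ be their mean, and put $\lambda_i=(y_i-\bar y)/2$. Since $\sum_i\lambda_i=0$, Theorem~\ref{thm:deviation} shows that
\[
 F_k=\sup\Big\{\Big|\sum_i\lambda_if(x_i)\Big|:\ f\in\F_k,\ \lip(f)\le1\Big\}
\]
has mean at most $C_A\sqrt{nk}$. It is a $\sqrt n$-Lipschitz function of $(x_1,\dots,x_n)$. Concentration on products of spheres \cite{Ledoux} gives $\Prob(F_k>\E F_k+t)\le e^{-cdt^2/n}$. Take $t=C\sqrt{nk}$ and sum over $k$. With probability at least $1-e^{-d}$, we get $F_k\le C_A\sqrt{nk}$ for all $k$.

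By Hoeffding's inequality, $\bar y^2\le\varepsilon/2$ with probability at least $1-2e^{-\varepsilon n/4}$. Centering the residuals gives
\[
 \sum_i(f(x_i)-y_i)^2\ge n(1-\bar y^2)-4\sum_i\lambda_if(x_i).
\]
If the left side is at most $n(1-\varepsilon)$, then $n\varepsilon/8\le\sum_i\lambda_if(x_i)\le C_A\lip(f)\sqrt{nk}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Work on $\Sph$ and fix the sample. The array $(\nabla f(x_i))_i$ is a polynomial of degree at most $p+1$ in at most $3kd$ parameters of $f$. Its norm is at most $\sqrt n$ when $\lip(f)\le1$. Lemma~\ref{lem:algebraic} with $\mathcal K=\{0\}$ bounds the width of the set of these arrays by $C\sqrt{nkd\ln(2p)}$. The second part of Lemma~\ref{lem:MP} gives the deviation bound, and the proof of Theorem~\ref{thm:law} applies unchanged.
\end{proof}

\end{document}
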